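# When Nudge\*(M) and γ-Boost Stochastically Improve upon FCFS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nudge\*(M), γ-CounterBoost and γ-Boost algorithms were designed to minimize the response time tail $P[R>t]$ of a light-tailed M/G/1 queue as $t\to\infty$. Experiments suggest that they often beat First-Come-First-Served (FCFS) at every $t$. We prove this for the non-preemptive versions of these algorithms in two regimes.

At any load, Nudge\*(M) stochastically improves upon FCFS if and only if its tail prefactor is not larger, provided that either (i) type-2 sizes are exponential with rate $\mu$ and type-1 sizes have a non-increasing hazard rate of at least $\mu$, or (ii) exponential sizes are split into two types by a threshold.

For every non-deterministic class-I size distribution, γ-Boost with known sizes stochastically improves upon FCFS at all sufficiently high loads. With finitely many job types having distinct means, the same holds for γ-Boost and γ-CounterBoost if and only if an explicit condition on the smallest job sizes is met. At high loads the gain is also large: up to an arbitrarily small error, the asymptotic tail improvement ratio is guaranteed at every $t\ge t_0$, where $t_0$ does not depend on the load. The required load depends on the distribution, and we show that this is unavoidable for Nudge\*(M).

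## 1. Introduction

A scheduling algorithm decides in which order a server processes its jobs. It is usually judged by the response time $R$, the time between the arrival and the departure of a job. When long delays are the main concern, the natural benchmark is First-Come-First-Served (FCFS). In an M/G/1 queue with class-I job sizes (Abate et al. 1994),

$$P[R_{FCFS}>t]\sim c_{FCFS}\,e^{-\gamma t},$$

and no algorithm has a larger decay rate $\gamma$ (Boxma and Zwart 2007).

Grosof et al. (2021) discovered that FCFS can nevertheless be *stochastically* improved. With a sufficiently conservative tuning, their Nudge algorithm lowers $P[R>t]$ for all $t$ at once. Later work concentrated on the prefactor of the tail, measured by the asymptotic tail improvement ratio $ATIR=1-c/c_{FCFS}$.

- Van Houdt (2022) allowed a job to pass several others, using only two job types.
- Charlet and Van Houdt (2024) introduced Nudge\*(M) and proved that $M=M_{opt}$ maximizes the ATIR in a large family of Nudge algorithms. They later extended it to more types under the name γ-CounterBoost (Charlet and Van Houdt 2026).
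- Yu and Scully (2024) proved that γ-Boost maximizes the ATIR among all algorithms when job sizes are known. Harlev et al. (2025) treated unknown sizes.

These algorithms have much smaller prefactors than the original Nudge, but they come without its guarantee at finite $t$. This matters at high loads. There they reorder jobs over windows as long as the mean response time, so their analysis says nothing about a fixed percentile. The papers above report that an asymptotic improvement is often a stochastic one, while Van Houdt (2022) also gives a numerical example in which it is not. To our knowledge no stochastic improvement has been proved for any of these optimized algorithms.

This paper makes four contributions.

1. We derive an exact formula for the effect of a single swap on $P[R>t]$. For the two classes of job sizes named in the abstract, it shows that at **any load** Nudge\*(M) stochastically improves upon Nudge\*(M′), for $M'<M$, exactly when its prefactor is not larger. For the same classes, Nudge\*($M_{opt}$) stochastically improves upon the earlier Nudge variants whose window is at most $M_{opt}$ (Theorem 1).
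2. We prove a Kingman-type bound for Boost and CounterBoost algorithms that holds at every load and every $t$ (Theorem 2).
3. For class-I sizes and boosts that scale regularly with the load, we show that in heavy traffic the ATIR is a guarantee at all $t\ge t_0$, up to an arbitrarily small error. Under a condition on the smallest job sizes, a positive limiting ATIR yields a stochastic improvement (Theorem 3). The condition always holds for γ-Boost with known, non-deterministic sizes. It is necessary when there are finitely many types with distinct limiting boosts.
4. We show that at every fixed load there are job sizes for which Nudge\*($M_{opt}$) has a positive ATIR but is not a stochastic improvement (Proposition 1).

Changing an algorithm one swap at a time is the method that Charlet and Van Houdt (2024, 2026) use for prefactors, and we carry it out at finite $t$. Looking back from a tagged job to its boosted arrival time is an idea of Yu and Scully (2024).

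Section 2 presents the model. Sections 3 and 4 contain the results for Nudge\*(M) at any load. Section 5 derives the tail bound, Section 6 studies heavy traffic and Section 7 gives the counterexample. Section 8 concludes. Two proofs are placed in the E-companion.

## 2. Model and Algorithms

Jobs arrive according to a Poisson process with rate $\lambda<1$. Each job has a real label $L$ and a size $X>0$, and the pairs $(L,X)$ are i.i.d. The scheduler sees the labels. Known sizes correspond to $L=X$. With $d$ types, $L\in\{1,\dots,d\}$, and $X_i$ denotes the size of a type-$i$ job.

We assume $E[X]=1$, so the load is $\lambda$. We also assume that $X$ is class I: $E[e^{\theta X}]$ is finite for $\theta<\theta^*$ and tends to infinity as $\theta\uparrow\theta^*$, for some $\theta^*\in(0,\infty]$. The decay rate $\gamma$ is the positive root of $\lambda(E[e^{\gamma X}]-1)=\gamma$. We write

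$$S=E[e^{\gamma X}]=1+\gamma/\lambda,\qquad S_\ell=E[e^{\gamma X}\mid L=\ell].$$

Let $x_{min}$ be the infimum of the support of $X$. Algorithm $A$ *stochastically improves upon* algorithm $A'$ if $P[R_A>t]<P[R_{A'}>t]$ for all $t>x_{min}$.

We use the following standard facts on the stationary workload $Z$ (Asmussen 2003). It has an atom $1-\lambda$ at zero and a density $f$ on $(0,\infty)$, with

$$f(w)=\lambda P[Z\le w<Z+X],\qquad E[e^{\theta Z}]=\frac{1-\lambda}{1-\lambda\int_0^\infty e^{\theta x}P[X>x]\,dx}\quad(\theta<\gamma).\tag{1}$$

Further, $P[Z>t]\sim c_Ze^{-\gamma t}$, and $1/\gamma\sim E[R_{FCFS}]\sim E[X^2]/(2(1-\lambda))$ as $\lambda\to1$.

For $t\ge0$ we have $e^{\gamma t}P[Z>t]=E[e^{-\gamma O_t}]$. Here $O_t$ is the overshoot over $t$ of a renewal process whose increments $V$ have density $\lambda e^{\gamma x}P[X>x]$. Lorden (1970) showed that $E[O_t]\le C_0:=E[V^2]/E[V]$. Hence, by Jensen's inequality,

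$$e^{-\gamma(t+C_0)}\le P[Z>t]\le e^{-\gamma t}\qquad(t\ge0).\tag{2}$$

The constant $C_0$ stays bounded as $\lambda\to1$. The upper bound trivially holds for $t<0$ too.

All algorithms in this paper are non-preemptive and work conserving. Each defines a total order on the jobs, and a free server takes the first waiting job in this order. We say that a job is *ahead* of another if it comes earlier in the order. The waiting time $W$ of a job is independent of its size given its label, and $R=W+X$.

**Boost and CounterBoost.** Job $n$ receives a *stamp*. The stamp is its arrival time under a Boost algorithm, and it is $hn$ with $h=(\log S)/\gamma$ under a CounterBoost algorithm. Jobs are ordered by their stamp minus a boost $b(L)$, with ties resolved in favor of the later arrival. γ-Boost and γ-CounterBoost both use

$$b(\ell)=\frac1\gamma\log\frac{\gamma S_\ell}{S_\ell-1}.\tag{3}$$

This differs from the usual definition by an additive constant, which does not affect the order.

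**Nudge\*(M).** Suppose there are two types, and a job is type-1 with probability $p\in(0,1)$. Under Nudge\*(M), a type-1 job is ahead of the type-2 jobs among the $M$ arrivals that precede it. This is the CounterBoost algorithm with $b(1)-b(2)=hM$, and $M=0$ gives FCFS. With $T=1-p+pS_1$, Charlet and Van Houdt (2024) showed that its prefactor is

$$c_M=c_Z\left(pS_1(T/S)^M+(1-p)S_2T^M\right).$$

Consequently,

$$c_{m-1}-c_m=c_Z\,p(1-p)\,T^{m-1}\left(S_1(S_2-1)S^{-m}-S_2(S_1-1)\right).\tag{4}$$

This is non-negative exactly when

$$m\le M_{opt}=\left\lfloor\log\frac{S_1(S_2-1)}{S_2(S_1-1)}\Big/\log S\right\rfloor .$$

**The family $\mathcal G_M$.** Let $\Sigma$ be a set of strings over $\{1,2\}$, each of length less than $M$. Keep the jobs in arrival order, with one exception: a type-1 job is ahead of an earlier type-2 job when the types of the arrivals between them form a string in $\Sigma$. If this always defines a total order, the resulting algorithm belongs to $\mathcal G_M$.

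Nudge\*(M) uses all strings of length less than $M$. The variants Nudge$^1(K)$ and Nudge$^2(K)$ of Charlet and Van Houdt (2024) belong to $\mathcal G_K$. They use the strings consisting only of twos and only of ones, respectively.

## 3. The Effect of a Single Swap

In this section we compute how $P[R>t]$ changes when one string is added to $\Sigma$. No assumption on the two size distributions is needed.

Tag a type-2 job that arrives at time $0$ and finds workload $Z$. Let $a_k$ be the time of the $k$-th subsequent arrival. Let $U_k$ be the total size of the type-1 jobs among the first $k$ of these arrivals, with $U_0=0$. Define

$$Y_m=\max_{1\le k\le m}(a_k-U_{k-1}),\qquad K_i(y)=P[X_i\le y<X_1+X_2],\quad i=1,2,$$

where $X_1$ and $X_2$ are independent.

**Lemma 1.** *Let $\Sigma$ define an algorithm in $\mathcal G_M$. Let $s$ be a shortest string not in $\Sigma$, and suppose it has length $m-1<M$ and probability $\pi(s)$. Then $\Sigma'=\Sigma\cup\{s\}$ defines an algorithm in $\mathcal G_M$, and*

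$$P[R_\Sigma>t]-P[R_{\Sigma'}>t]=p(1-p)\pi(s)\,E\Big[1(Z>Y_m)\big(K_1(t+a_m-U_{m-1}-Z)-K_2(t-U_{m-1}-Z)\big)\,\Big|\,s\Big],$$

*where the conditioning fixes the types of the first $m-1$ arrivals.*

*Proof.* Call $(i,j)$ a pair if job $i$ is type-2, job $j=i+m$ is type-1, and the arrivals between them spell $s$. Different pairs are disjoint.

We first show that $i$ and $j$ are neighbors in the order given by $\Sigma$. A job lying between them in this order must have arrived between them. If it is type-1, it is ahead of $i$, because all shorter strings are in $\Sigma$. If it is type-2, it is behind $j$ for the same reason. Both cases are contradictory. So $\Sigma'$ transposes disjoint neighbors and again gives a total order.

Run both algorithms on the same input. Suppose both servers become free at the same time, having completed the same jobs. They choose differently only if the first waiting job under $\Sigma$ is the job $i$ of a pair and $j$ is waiting too. Every job ahead of the pair arrived before $j$, so all such jobs have then been completed. Both algorithms therefore serve $i$ and $j$ back to back, in opposite orders, after which they agree again. Only the response times of such pairs change.

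Let $i$ be the tagged job. Under $\Sigma$, the jobs ahead of it are all earlier arrivals and the type-1 jobs among the next $m-1$ arrivals. It is therefore still waiting at time $a_m$ exactly when $Z+U_{k-1}>a_k$ for all $k\le m$, that is, when $Z>Y_m$. In that case the pair starts service at time $\sigma=Z+U_{m-1}$.

The swap lowers the response time of $j$ from $\sigma+X_1+X_2-a_m$ to $\sigma+X_1-a_m$. It raises that of $i$ from $\sigma+X_2$ to $\sigma+X_1+X_2$. These changes cross $t$ with conditional probabilities $K_1(t+a_m-\sigma)$ and $K_2(t-\sigma)$. A fraction $p(1-p)\pi(s)$ of all jobs is the first member of a pair, which gives the formula. ∎

## 4. Stochastic Improvement of Nudge\*(M) at Any Load

In this section we show that the sign of the change in Lemma 1 is governed by the prefactor, in each of the following two settings.

- **(E1)** $X_2$ is exponential with rate $\mu$, and $X_1$ has a non-increasing hazard rate that is at least $\mu$.
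- **(E2)** $X$ is exponential, and a job is type-1 exactly when $X\le r$, for some threshold $r>0$.

Setting (E1) includes two exponential types with $E[X_1]<E[X_2]$. It also includes hyperexponential type-1 sizes whose rates are all at least $\mu$. In both settings $x_{min}=0$, and $X_1$ takes arbitrarily small values.

Let $\hat K_i=\int e^{\gamma y}K_i(y)\,dy$, so that $\hat K_1=S_1(S_2-1)/\gamma$ and $\hat K_2=S_2(S_1-1)/\gamma$. For $z\ge0$ put

$$\alpha_i(t,z)=\frac{e^{\gamma t}}{\hat K_i}\int_z^\infty f(w)K_i(t-w)\,dw .$$

These functions are non-increasing in $z$.

**Lemma 2.** *Assume (E1) or (E2). For each $z\ge0$, both $\alpha_1(\cdot,z)$ and $\alpha_2(\cdot,z)$ are non-decreasing, $\alpha_1(\cdot,z)$ is strictly increasing on $(z,\infty)$, and $\alpha_1\ge\alpha_2$.*

The proof is in Section EC.1. Its main point is the following. Under (E1) the workload density may decay faster than $e^{-\gamma w}$, but after one type-2 job is added to the workload it no longer does.

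**Theorem 1.** *Assume (E1) or (E2), and let $\lambda<1$ be arbitrary.*

*(a) For $M>M'\ge0$, Nudge\*(M) stochastically improves upon Nudge\*(M′) if and only if $c_M\le c_{M'}$. In particular, for $M\ge1$ it stochastically improves upon FCFS if and only if its ATIR is non-negative.*

*(b) For $1\le M\le M_{opt}$, Nudge\*(M) stochastically improves upon every other algorithm in $\mathcal G_M$.*

*Proof.* Fix $t>0$ and write $U=U_{m-1}$. Integrating over $Z$ turns the expectation in Lemma 1 into

$$e^{-\gamma t}E\Big[e^{\gamma U}\Big(\hat K_1e^{-\gamma a_m}\alpha_1(t+a_m-U,Y_m)-\hat K_2\,\alpha_2(t-U,Y_m)\Big)\,\Big|\,s\Big].$$

By Lemma 2,

$$\alpha_1(t+a_m-U,Y_m)\ge\alpha_2(t-U,Y_m).$$

The inequality is strict on the event $t-U>Y_m$, which has positive probability.

Now condition on the types and sizes of the first $m-1$ arrivals. Both $e^{-\gamma a_m}$ and $\alpha_2(t-U,Y_m)$ are non-increasing functions of the independent interarrival times. Such functions are non-negatively correlated (Esary et al. 1967). Since $E[e^{-\gamma a_m}]=(\lambda/(\lambda+\gamma))^m=S^{-m}$, we obtain

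$$P[R_\Sigma>t]-P[R_{\Sigma'}>t]>p(1-p)\pi(s)e^{-\gamma t}\big(\hat K_1S^{-m}-\hat K_2\big)E\big[e^{\gamma U}\alpha_2(t-U,Y_m)\mid s\big].\tag{5}$$

The right side is non-negative when $m\le M_{opt}$. Any algorithm in $\mathcal G_M$ can be turned into Nudge\*(M) by repeatedly adding a shortest missing string. This proves (b).

For (a), let $R_m$ be the response time under Nudge\*(m). Add all strings of length $m-1$ to Nudge\*(m−1), one at a time. Summing (5) and using (4) gives

$$P[R_{m-1}>t]-P[R_m>t]>\frac{e^{-\gamma t}}{\gamma c_Z}\,(c_{m-1}-c_m)\,\omega_m,\tag{6}$$

where

$$\omega_m=T^{1-m}E\big[e^{\gamma U_{m-1}}\alpha_2(t-U_{m-1},Y_m)\big]\ge0.$$

We claim that $\omega_{m+1}\le\omega_m$. As $U_m\ge U_{m-1}$ and $Y_{m+1}\ge Y_m$, Lemma 2 gives

$$\alpha_2(t-U_m,Y_{m+1})\le\alpha_2(t-U_{m-1},Y_m).$$

The factor $e^{\gamma(U_m-U_{m-1})}$ has mean $T$ and is independent of $(U_{m-1},Y_m)$. The claim follows.

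Suppose $c_M\le c_{M'}$. By (4), the sequence $c_m$ is non-increasing up to $M_{opt}$ and increasing afterwards. So $D_k=c_{M'}-c_k\ge0$ for $M'\le k\le M$. Summation by parts yields

$$\sum_{m=M'+1}^M(c_{m-1}-c_m)\omega_m=\omega_MD_M+\sum_{k=M'+1}^{M-1}(\omega_k-\omega_{k+1})D_k\ge0 .$$

With (6) this gives $P[R_M>t]<P[R_{M'}>t]$. If instead $c_M>c_{M'}$, the opposite inequality holds for large $t$. ∎

In these settings, each increase of $M$ from $0$ to $M_{opt}$ therefore improves the whole response time distribution. Overshooting $M_{opt}$ keeps the improvement over FCFS for exactly as long as the ATIR remains non-negative.

## 5. A Non-Asymptotic Tail Bound

We now return to general labels and class-I sizes. In this section we bound $P[R>t]$ by two exponential terms, in the spirit of the bound of Kingman (1970) for FCFS.

Put $(k_0,\chi)=(1,1)$ for a Boost algorithm, and $(k_0,\chi)=(S^2,(S-1)/\log S)$ for a CounterBoost algorithm. Both constants tend to one as $\lambda\to1$.

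**Theorem 2.** *Consider a Boost or CounterBoost algorithm. Fix $b_0\in\mathbb R$ and $\theta>0$ such that $E[e^{\theta X}]<\infty$ and*

$$c=\theta-\lambda E\big[(e^{\theta X}-1)1(b(L)>b_0)\big]>0 .$$

*Define $\bar b=(\lambda/\gamma)E[(e^{\gamma X}-1)(b(L)-b_0)^+]$, $C_1=\max(1,\lambda E[e^{\theta X}]/c)$ and*

$$\Gamma(\beta)=k_0\exp\Big(\gamma\chi\big(\bar b+(b_0-\beta)^+\big)-\gamma(\beta-b_0)^+\Big).$$

*Then, for all $t$,*

$$P[R>t]\le E\big[e^{\gamma X}\Gamma(b(L))\big]e^{-\gamma t}+C_1E[e^{\theta X}]\,e^{-ct}.\tag{7}$$

*Proof.* Tag job $0$, which arrives at time $0$ and has boost $\beta$. It suffices to show that, given its label,

$$P[W>t]\le\Gamma(\beta)e^{-\gamma t}+C_1e^{-ct}\tag{8}$$

for all real $t$. We then replace $t$ by $t-X$, take expectations and use $c\le\theta$. For $t<0$, (8) holds because $C_1\ge1$. So let $t\ge0$.

Put $y=(\beta-b_0)^+$ and choose a reference time $v\le0$. For Boost, $v=-y$. For CounterBoost, $v$ is the arrival time of job $-n$, where $n=\lfloor y/h\rfloor$. If $v<0$, every job that arrives after $v$ and is ahead of the tagged job has a boost larger than $b_0$.

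On the event $W>t$, let $\tau<0$ be the last time before $0$ at which a job starts service that either opens a busy period or is behind the tagged job. Just after $\tau$, no job ahead of the tagged job is waiting. The server is busy throughout $[\tau,W]$. Every other job it starts before time $W$ is ahead of the tagged job and arrived after $\tau$.

*Case 1: $\tau\le v$.* Let $Z_v$ be the workload just after $v$. Let $U$ be the total size of the jobs that arrive after $v$ and are ahead of the tagged job. Both exclude the tagged job. Then $W\le v+Z_v+U$.

Under Boost, $Z_v$ is distributed as $Z$ and is independent of $U$. A job with boost $b$ contributes to $U$ if it arrives in an interval of length

$$\Lambda(b)=(b-\beta+y)^+\le(b-b_0)^++(b_0-\beta)^+ .$$

Hence

$$E[e^{\gamma U}]=\exp\big(\lambda E[(e^{\gamma X}-1)\Lambda(b(L))]\big)\le\exp\big(\gamma(\bar b+(b_0-\beta)^+)\big).$$

Under CounterBoost with $n\ge1$, $Z_v$ is a copy of $Z$ plus the size of job $-n$. For $n=0$ it is just a copy of $Z$. The variables $v$, $Z_v$ and $U$ are independent, and $E[e^{\gamma v}]=S^{-n}\le Se^{-\gamma y}$. A job with boost $b$ contributes to $U$ for at most $\Lambda(b)/h$ values of its index. Using $1+x\le e^x$ and $1/(\lambda h)=\chi$, we get

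$$E[e^{\gamma U}]\le\exp\big(E[(e^{\gamma X}-1)\Lambda(b(L))]/h\big)\le\exp\big(\gamma\chi(\bar b+(b_0-\beta)^+)\big).$$

For both algorithms, the upper bound in (2) now gives $P[W>t,\ \tau\le v]\le\Gamma(\beta)e^{-\gamma t}$.

*Case 2: $\tau>v$.* Let $X_\tau$ be the size of the job that starts at $\tau$. Let $A(\tau,t]$ be the work of the untagged jobs with boost above $b_0$ that arrive in $(\tau,t]$. Then

$$X_\tau+A(\tau,t]>t-\tau .$$

We bound the probability of this case by the expected number of service starts before time $0$ that satisfy this inequality.

These service starts are not affected by the tagged job. They occur at rate $\lambda$, a typical one has a size distributed as $X$, and the arrivals after it are independent of that size. Campbell's formula (Baccelli and Brémaud 2003) and Chernoff's bound give

$$P[W>t,\ \tau>v]\le\lambda\int_t^\infty P\big[X+A(0,u]>u\big]\,du\le\lambda E[e^{\theta X}]\int_t^\infty e^{-cu}\,du\le C_1e^{-ct}.$$

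Adding the two cases proves (8). ∎

For a Boost algorithm with finitely many types, take $b_0$ equal to the smallest boost. The coefficient of $e^{-\gamma t}$ in (7) is then the exact prefactor of Yu and Scully (2024, Theorem 3.1), divided by $c_Z$. The rate $c$ involves only the queue without the lowest type, which remains stable as $\lambda\to1$. For this reason the bound becomes useful long before $t$ reaches the size of the boosts.

## 6. Heavy Traffic Regime

In this section the law of $(L,X)$ is fixed, $\lambda$ tends to one, and the boosts may depend on $\lambda$. We make the following assumption.

**Assumption 1.** For $\lambda$ near one, $b(\ell)$ is non-increasing in $\ell$. As $\lambda\to1$, $\gamma b(\ell)$ converges to a finite limit $B(\ell)$ for each $\ell$. There is a constant $C$ such that, almost surely,

$$-C(1+\log^+X)\le\gamma b(L)\le C(1+\log^+(1/X)).$$

With finitely many types the last requirement is automatic. Define

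$$\kappa=E\big[e^{-B(L)}\big]\exp\big(E[XB(L)]\big).\tag{9}$$

By the known prefactor formulas, $1-\kappa$ is the limiting ATIR of Boost algorithms (Yu and Scully 2024), of Nudge\*(M), and of γ-CounterBoost with finitely many types (Charlet and Van Houdt 2024, 2026).

Very small $t$ requires a separate condition. It asks for a label $\ell^*$ such that

$$P[B(L)<B(\ell^*)]>0\qquad\text{and}\qquad\liminf_{t\downarrow x_{min}}\frac{E[(t-X)^+1(L\le\ell^*)]}{E[((t-X)^+)^2]}>0.\tag{10}$$

Informally, the very smallest jobs should not be confined to the lowest priority.

The next lemma says that jobs with higher priority keep a positive probability of a short wait as $\lambda\to1$. Under FCFS this probability vanishes.

**Lemma 3.** *Let Assumption 1 hold and suppose $P[B(L)<B(\ell^*)]>0$. There is a $\delta>0$ such that, for all $\lambda$ near one, all $\ell\le\ell^*$ and all $w\ge0$,*

$$P[0<W\le w\mid L=\ell]\ge\delta\min(w,1).$$

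The proof is in Section EC.2.

**Theorem 3.** *Consider a Boost or CounterBoost algorithm that satisfies Assumption 1.*

*(a) For every $\eta>0$ there are $t_0<\infty$ and $\lambda_0<1$ such that*

$$P[R>t]\le(\kappa+\eta)\,P[R_{FCFS}>t]\qquad\text{for all }t\ge t_0\text{ and all }\lambda\in(\lambda_0,1).$$

*(b) If $\kappa<1$ and (10) holds, the algorithm stochastically improves upon FCFS at all sufficiently high loads.*

*(c) Suppose there are $d\ge2$ types, $B(d)<B(d-1)$, and (10) fails for $\ell^*=d-1$. Then at all sufficiently high loads there is a $t$ with $P[R>t]>P[R_{FCFS}>t]$.*

*Proof of (a).* Write $B=B(L)$. Choose $B_0$ with $P[B<B_0]>0$ and

$$\kappa_0:=E[e^{-B}]\exp\big(E[X\max(B,B_0)]\big)<\kappa+\eta/2 .$$

This is possible because $\kappa_0\to\kappa$ as $B_0$ decreases to the essential infimum of $B$.

We have $E[X1(B\ge B_0)]<1$. So we can fix a small $\theta>0$ with $E[e^{\theta X}]<\infty$ and $E[(e^{\theta X}-1)1(B\ge B_0)]<\theta$. Apply Theorem 2 with $b_0=B_0/\gamma$. By Fatou's lemma, $c$ stays above some $c_0>0$ as $\lambda\to1$, so $C_1$ stays bounded.

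By Assumption 1, the integrands below are dominated by a polynomial in $X$ times $e^{\theta X/2}$ once $\gamma\le\theta/2$. Dominated convergence gives $\gamma\bar b\to E[X(B-B_0)^+]$, and then

$$E\big[e^{\gamma X}\Gamma(b(L))\big]\to E[e^{B_0-B}]\exp\big(E[X(B-B_0)^+]\big)=\kappa_0 .$$

Now divide (7) by $P[R_{FCFS}>t]\ge e^{-\gamma(t+C_0)}$. For $\lambda$ near one and all $t\ge0$, the ratio is at most

$$\kappa+\eta/2+C_2e^{-c_0t/2},$$

where $C_2$ does not depend on $\lambda$. This proves (a).

*Proof of (b).* Take $\eta<1-\kappa$, and let $t_0>x_{min}$ be as in (a). It remains to treat $x_{min}<t\le t_0$.

For $w\ge0$ put $\Delta(\ell,w)=P[W\le w\mid L=\ell]-P[Z\le w]$. Since $W=0$ exactly when $Z=0$, we have $\Delta(\ell,0)=0$ and

$$P[R_{FCFS}>t]-P[R>t]=E\big[\Delta(L,(t-X)^+)\big].\tag{11}$$

Let $\varepsilon=P[Z\le t_0]$, which tends to zero by (2). By (1), $f\le\varepsilon$ on $(0,t_0]$.

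A job waits at most $Z$ if no other job arrives during the $Z$ time units after its arrival. So for every $\ell$ and every $w\le t_0$,

$$\Delta(\ell,w)\ge-\int_0^wf(z)\lambda z\,dz\ge-\varepsilon w^2 .$$

For $\ell\le\ell^*$ and $w\le t_0$, Lemma 3 gives the better bound

$$\Delta(\ell,w)\ge\delta\min(w,1)-\varepsilon w\ge\Big(\frac{\delta}{1+t_0}-\varepsilon\Big)w .$$

Therefore (11) is at least

$$\Big(\frac{\delta}{1+t_0}-\varepsilon\Big)E[(t-X)^+1(L\le\ell^*)]-\varepsilon E[((t-X)^+)^2].$$

The ratio in (10) does not depend on $\lambda$. It is bounded away from zero on $(x_{min},t_0]$: near $x_{min}$ by assumption, and elsewhere because its numerator is non-decreasing and its denominator is bounded. So the last display is positive on this whole interval once $\varepsilon$ is small enough.

*Proof of (c).* Fix any load at which $b(d-1)-b(d)>h$. This includes all high loads, as $h\to1$. The constants below may depend on this load.

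A positive waiting time is at least the residual size of the job in service, whose density is at most $\lambda$. Hence $\Delta(\ell,w)\le w$ for every $\ell$.

A type-$d$ job passes no one, so its waiting time satisfies $W\ge Z$. Let $w$ be small. Suppose that $0<Z\le w$, and that the next job arrives within time $Z$, has a type below $d$ and has size larger than $w$. That job is served first, so $W>w$. Since $f(z)\ge(1-\lambda)\lambda P[X>z]$, this event has probability at least $c_1w^2$ for some $c_1>0$. Thus $\Delta(d,w)\le-c_1w^2$ for small $w$.

For $t$ near $x_{min}$ we have $(t-X)^+\le1$, and (11) is at most

$$(1+c_1)E[(t-X)^+1(L<d)]-c_1E[((t-X)^+)^2].$$

Because (10) fails, this is negative along some sequence $t\downarrow x_{min}$. ∎

We now apply Theorem 3 to the optimized algorithms.

**Corollary 1.** *Suppose job sizes are known, class I and not deterministic. Then γ-Boost stochastically improves upon FCFS at all sufficiently high loads, and Theorem 3(a) holds with $\kappa=e^{-E[X\log X]}<1$.*

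*Proof.* By (3), $\gamma b(x)=\log(\gamma/(1-e^{-\gamma x}))$. This is decreasing in $x$ and lies between $-\log x$ and $\log(\gamma+1/x)$. So Assumption 1 holds with $B(x)=-\log x$, and $\kappa<1$ by Jensen's inequality.

Choose $\ell^*>x_{min}$ with $P[X>\ell^*]>0$. For $t<\ell^*$, the ratio in (10) is at least $1/(t-x_{min})$. ∎

No algorithm has a smaller prefactor than γ-Boost when sizes are known (Yu and Scully 2024). So no algorithm can satisfy Theorem 3(a) with a smaller constant than the one in Corollary 1.

**Corollary 2.** *Suppose there are $d\ge2$ types, with probabilities $p_i>0$ and means $E[X_1]<\dots<E[X_d]$. Each of γ-Boost and γ-CounterBoost stochastically improves upon FCFS at all sufficiently high loads if and only if*

$$\liminf_{t\downarrow x_{min}}\frac{E[(t-X)^+1(L<d)]}{E[((t-X)^+)^2]}>0.\tag{12}$$

*Whether or not (12) is met, Theorem 3(a) holds with $\kappa=\prod_iE[X_i]^{-p_iE[X_i]}<1$.*

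*Proof.* By (3), $\gamma b(i)\to-\log E[X_i]$. Now apply Theorem 3 with $\ell^*=d-1$. ∎

For $d=2$ this covers Nudge\*($M_{opt}$). Condition (12) holds whenever $X_1$ is stochastically smaller than $X_2$. If $P[X_i\le t]$ is of order $t^{k_i}$ near zero, as it is for phase-type sizes, then (12) says $k_1\le k_2+1$.

The window does not need to be tuned exactly. If $\gamma M\to x\in(0,\infty)$, then Nudge\*(M) satisfies Assumption 1 with

$$\kappa=p\,e^{-x(1-p)E[X_2]}+(1-p)\,e^{xpE[X_1]}=\lim_{\lambda\to1}c_M/c_0 .$$

Under (12), every such choice with a positive limiting ATIR is a stochastic improvement at high loads. This includes the moment-based choice $M_{heavy}$ of Charlet and Van Houdt (2024) when $E[X_1]<E[X_2]$.

Finally, we translate Theorem 3(a) into percentiles. Let $q_u$ denote the $u$-quantile of the response time.

**Corollary 3.** *Let Assumption 1 hold. For every $\eta>0$ there are $t_0<\infty$ and $\lambda_0<1$ such that, for all $\lambda\in(\lambda_0,1)$ and all $u\in(0,1)$,*

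$$q_u\le\max\Big(t_0,\ q_u^{FCFS}-\frac{\log(1/\kappa)-\eta}{\gamma}\Big).$$

*Proof.* By (2), $q_u^{FCFS}\ge-\gamma^{-1}\log(1-u)-C_0$ and $P[R_{FCFS}>t]\le Se^{-\gamma t}$. Apply Theorem 3(a) with a small $\eta'$. It gives

$$q_u\le\max\big(t_0,\ \gamma^{-1}[\log((\kappa+\eta')S)-\log(1-u)]\big).$$

The claim follows because $S\to1$ and $\gamma C_0\to0$. ∎

Recall that $1/\gamma\sim E[R_{FCFS}]$. For exponential sizes, $E[X\log X]\approx0.42$. So in heavy traffic γ-Boost either lowers a percentile by at least about 42% of the mean FCFS response time, or brings it below a constant that does not depend on the load.

## 7. A Counterexample at Any Fixed Load

In this section we show that the load required in Corollary 2 must depend on the job sizes. The same example shows that Theorem 1 does not extend to hyperexponential type-2 sizes.

**Proposition 1.** *For every load in $(0,1)$ there is a system with exponential $X_1$ and a stochastically larger hyperexponential $X_2$ such that Nudge\*($M_{opt}$) has a positive ATIR, but has a larger $P[R>t]$ than FCFS for some $t$.*

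*Proof.* Start from a base system with the given load $\lambda$ and exponential types with rates $\mu_1>\mu_2$. In this system $c_M\to\infty$. So there is an $M_0\ge2$ such that each $M\ge M_0$ has a threshold $t_M$ at which Nudge\*(M) is strictly worse than FCFS.

Take $\nu>0$ below the decay rate of the base system. Make each type-2 job exponential with rate $\nu$ with probability $\epsilon$, and adjust the arrival rate to keep the load fixed.

As $\epsilon\to0$, the decay rate tends to $\nu$. Indeed, it is below $\nu$, and it eventually exceeds any fixed $\theta<\nu$. Hence $S\to1+\nu/\lambda$ and $S_1\to\mu_1/(\mu_1-\nu)$, and $S=pS_1+(1-p)S_2$ determines the limit of $S_2$. The expression inside the floor that defines $M_{opt}$ therefore converges to a limit $M(\nu)$.

As $\nu\to0$, the limiting value of $\log S$ tends to zero. Meanwhile, the limiting value of the ratio $S_1(S_2-1)/(S_2(S_1-1))$ tends to

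$$\frac{\mu_1/\lambda-p}{1-p}>\frac{\mu_1}{\mu_2}>1 .$$

So $M(\nu)\to\infty$. Fix $\nu$ with $M(\nu)>M_0+1$. For small $\epsilon$, $M_{opt}$ takes at most two values, both at least $M_0$. The ATIR is then positive by (4).

For fixed $M$ and $t$, $P[R>t]$ equals $1-\lambda$ times the expected number of jobs in a busy period whose response time exceeds $t$. As $\epsilon\to0$, the input of a busy period converges in total variation to that of the base system. The number of jobs in it has constant mean $1/(1-\lambda)$, and is therefore uniformly integrable. So $P[R>t]$ converges to its base value, and the strict inequality at $t_{M_{opt}}$ persists for small $\epsilon$. ∎

## 8. Conclusions and future work

We identified two regimes in which optimizing the prefactor improves the whole response time distribution. For the size classes (E1) and (E2), asymptotic and stochastic improvement coincide for Nudge\*(M) at every load. For general class-I sizes at high loads, γ-Boost, γ-CounterBoost and Nudge\*(M) deliver nearly their full ATIR from a fixed threshold onwards. Whether they also improve upon FCFS below that threshold is decided by the smallest job sizes.

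Several questions remain. We did not compute the load beyond which Theorem 3 applies. We do not know whether γ-Boost with known sizes stochastically improves upon FCFS at every load in the M/M/1 queue. Extending Theorem 1 to more than two types is also open. The difficulty is that a third job can then come between the two jobs of a swap.

## E-companion

### EC.1. Proof of Lemma 2

We use the following fact twice. If the ratio of one probability density to another is non-decreasing, the first law is stochastically larger than the second.

**Setting (E1).** Here $\gamma<\mu$, because $E[e^{\gamma X_2}]<\infty$. Both types have hazard rate at least $\mu$, so

$$\zeta(dx)=P[X\in dx]-\mu P[X>x]\,dx$$

is a non-negative measure.

Put $H(t)=E[e^{-\mu(t-Z)}1(Z\le t)]$ for $t\ge0$. We first show that $e^{\gamma t}H(t)$ is non-decreasing. By (1), for $\theta<\gamma$,

$$\int_0^\infty e^{\theta t}H(t)\,dt=\frac{E[e^{\theta Z}]}{\mu-\theta}=\frac{1-\lambda}{D(\theta)},$$

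where

$$D(\theta)=(\mu-\theta)\Big(1-\lambda\int_0^\infty e^{\theta x}P[X>x]\,dx\Big)=\mu-\lambda-\theta+\lambda\int e^{\theta x}\zeta(dx).$$

Since $D(\gamma)=0$, we can write

$$D(\theta)=D(\theta)-D(\gamma)=(\gamma-\theta)\Big(1-\int_0^\infty e^{\theta x}\xi(x)\,dx\Big),\qquad\xi(x)=\lambda\int_x^\infty e^{\gamma(y-x)}\zeta(dy)\ge0 .$$

The last factor is positive for $\theta<\gamma$, so its inverse expands as a geometric series. By uniqueness of Laplace transforms and continuity,

$$e^{\gamma t}H(t)=(1-\lambda)\int_{[0,t]}e^{\gamma x}\,\Xi(dx),$$

where $\Xi=\sum_{j\ge0}\xi^{*j}$ is a non-negative measure. This is non-decreasing in $t$.

Next define $\Psi_z(t)=0$ for $t\le z$, and for $t>z$

$$\Psi_z(t)=(\mu-\gamma)e^{\gamma t}\int_z^tf(w)e^{-\mu(t-w)}\,dw=(\mu-\gamma)\Big(e^{\gamma t}H(t)-e^{\mu z}H(z)e^{-(\mu-\gamma)t}\Big).$$

As $H(z)>0$ and $\mu>\gamma$, the function $\Psi_z$ is non-decreasing, and strictly increasing on $(z,\infty)$.

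Let $f_1$ and $\bar F_1$ be the density and the tail of $X_1$. Then $K_1$ is the convolution of $e^{-\mu y}$ with $f_1$, and $K_2$ is the convolution of $\mu e^{-\mu y}$ with $\bar F_1$. Hence

$$\alpha_i(t,z)=E[\Psi_z(t-V_i)],\qquad i=1,2,$$

where $V_1$ and $V_2$ have densities proportional to $e^{\gamma y}f_1(y)$ and $e^{\gamma y}\bar F_1(y)$.

Both functions are therefore non-decreasing in $t$. The function $\alpha_1$ is strictly increasing for $t>z$, because $V_1$ takes arbitrarily small values. Finally, $\bar F_1/f_1$ is non-decreasing, so $V_2$ is stochastically larger than $V_1$. This gives $\alpha_1\ge\alpha_2$.

**Setting (E2).** Now $\gamma=1-\lambda$ and $f(w)=\lambda\gamma e^{-\gamma w}$. Hence

$$\alpha_i(t,z)=\lambda\gamma\,P[V_i\le t-z],$$

where $V_i$ has density $e^{\gamma y}K_i(y)/\hat K_i$. The monotonicity claims follow, since $K_1>0$ on $(0,\infty)$.

It remains to show that $K_2/K_1$ is non-decreasing. For $y<r$ we have $K_2(y)=0$. For $y\ge r$,

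$$K_1(y)-K_2(y)=P[X_2>y]=e^{-(y-r)},\qquad K_2(y)=e^{-(y-r)}\int_0^{y-r}e^uP[X_1>u]\,du .$$

So $K_2/(K_1-K_2)$ is non-decreasing on $[r,\infty)$, and therefore $K_2/K_1$ is non-decreasing on $(0,\infty)$. Thus $V_2$ is stochastically larger than $V_1$, and $\alpha_1\ge\alpha_2$. ∎

### EC.2. Proof of Lemma 3

The idea is that a job with low priority starts service with a fairly short wait at a positive rate. A job with high priority that arrives during such a service is served next.

*Step 1: a bound for every label.* Put $\psi(\ell)=E[X1(L\ge\ell)]$. This does not depend on $\lambda$, and $\psi(L)>0$ almost surely.

A job with label $\ell$ can only be passed by jobs with a strictly smaller label. So $W>t$ implies $Z+A_t>t$, where $A_t$ is the work of such jobs arriving during the next $t$ time units. We have

$$\lambda E[(e^{\gamma X}-1)1(L<\ell)]=\gamma-\lambda E[(e^{\gamma X}-1)1(L\ge\ell)]\le\gamma-\gamma\lambda\psi(\ell).$$

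The upper bound in (2) now gives

$$P[W>t\mid L=\ell]\le e^{-\gamma t}E[e^{\gamma A_t}]\le e^{-\gamma\lambda\psi(\ell)t}.\tag{EC.1}$$

*Step 2: good jobs.* Choose $g>0$ with $P[B(L)<B(\ell^*)-4g]>0$. Call a job of the stationary system *good* if all of the following hold:

- its boost satisfies $\gamma b\le B(\ell^*)-4g$;
- its waiting time and its size are each at most $g/\gamma$;
- at most $2g/\gamma$ jobs arrive while it waits;
- no job arrives while it is served.

The probability that $X>g/\gamma$ tends to zero as $\lambda\to1$. So does the probability of more than $2g/\gamma$ arrivals in time $g/\gamma$. Given the waiting time and the size $X$ of a job, no arrival occurs during its service with probability $e^{-\lambda X}$. By (EC.1) and Fatou's lemma,

$$\liminf_{\lambda\to1}\lambda E[1(\text{good})\min(X,1)]\ge E\Big[1\big(B(L)<B(\ell^*)-4g\big)\big(1-e^{-g\psi(L)}\big)\min(X,1)e^{-X}\Big].$$

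The right side is positive. Denote it by $2\delta$.

*Step 3: the tagged job.* Add a tagged job with label $\ell\le\ell^*$ at time $0$. For $\lambda$ near one, its boost satisfies $\gamma b(\ell)\ge\gamma b(\ell^*)\ge B(\ell^*)-g$.

Suppose a good job $j$ is in service at time $0$. The boost of the tagged job exceeds that of $j$ by at least $3g/\gamma$. Its stamp exceeds that of $j$ by at most $2g/\gamma$ under Boost, and by at most $h(2g/\gamma+1)$ under CounterBoost. As $h\to1$, both amounts are below $3g/\gamma$ for $\lambda$ near one. So the tagged job is ahead of $j$.

Every other job that is waiting when $j$ completes was already waiting when $j$ started, and is therefore behind $j$. Hence the tagged job is served next, and $W$ equals the residual size of $j$.

By Campbell's formula, the probability that a good job with residual size at most $w$ is in service at time $0$ equals

$$\lambda E[1(\text{good})\min(X,w)]\ge\min(w,1)\,\lambda E[1(\text{good})\min(X,1)].$$

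By Step 2, this is at least $\delta\min(w,1)$ for all $\lambda$ near one. ∎
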